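\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\t{{\scriptscriptstyle\top}}
\def\h{\hat}
\def\eps{\epsilon}
\newcommand\dotp[1]{\langle #1 \rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]

\title{An Elementary Analysis of the Method of Moments \\
for Multi-View Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The component means of a multi-view mixture model can be estimated from
second- and third-order moments by diagonalizing a single random matrix.
Anandkumar, Hsu, and Kakade proved a polynomial sample complexity bound for
this estimator through a long chain of matrix perturbation estimates.
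This work gives a short proof of their theorem, for the same algorithm and
under the same conditions.
In a suitable basis, the matrices formed by the algorithm are nearly
diagonal, and the intermediate value theorem and the Cauchy-Schwarz
inequality suffice to control its output.
The only perturbation theorem we quote is Weyl's inequality.
The proof also improves the factor $k^5\kappa^4\ln(k/\delta)$ in the theorem
to $k^3\kappa$, where $k$ is the number of components, $\kappa$ is a
condition number, and $\delta$ is the confidence parameter.
\end{abstract}

\section{Introduction}

In many latent variable models, each data point consists of several
``views'' that become independent once a hidden label is known.
Topic models, mixtures of axis-aligned Gaussians, and hidden Markov models
(HMMs) all have this structure.
\citet{AHK12} showed that three views suffice to estimate the component
means efficiently.
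Their Algorithm~B forms $k$ matrices from empirical moments, computes the
eigenvectors of the first, and reads off the diagonal entries of all $k$
matrices in that eigenbasis.
Their main theorem (Theorem~3.1 in the arXiv version, whose numbering we
cite) bounds the number of samples this requires.

The algorithm is short, but its analysis is not.
The matrices are not symmetric, and the original proof follows the sampling
error through every object the algorithm computes: three singular subspaces,
a matrix inverse, the eigenvalues, the matrix of eigenvectors, and the
inverse of that matrix.
It then bounds a seven-term expansion of the output.
This takes six lemmas (C.1--C.6), which rest on the theorems of Weyl, Wedin,
and Bauer-Fike and on a perturbation bound for inverses.

This work replaces that chain with three observations.
First, in the basis given by the true means of the first view, each
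empirical matrix is diagonal up to an error that can be written down
exactly, with no need to compare two inverses.
Second, the characteristic polynomial of a nearly diagonal matrix with
separated diagonal entries changes sign near each of them, so its
eigenvalues are real and distinct.
Third, each number the algorithm reads off depends on just one left and one
right eigenvector.
Both obey the same one-line estimate, so no bound on the eigenvector matrix
or its inverse is needed.
Moreover, the two eigenvector errors enter only through their product, which
makes the resulting bound sharper than the original one.

\subsection{Related work}

\noindent {\bf Spectral methods of moments}.
The model, the algorithm, the moment identities, and the use of a random
direction to separate eigenvalues are all taken from \citet{AHK12}, who
build on \citet{Chang96} and \citet{MR06}.
\citet{DGL15} carry the analysis over to nonparametric HMMs; they follow the
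original strategy, including the Bauer-Fike theorem and the perturbation of
inverses.
The tensor power method \citep{AGHKT14} and joint diagonalization
\citep{KCL15} give other estimators for these models, but their guarantees
do not concern Algorithm~B.

\smallskip
\noindent {\bf Stability of simultaneous diagonalization}.
\citet{GVX14} and \citet{BCMV14} prove the stability of closely related
tensor decomposition algorithms that recover factors from eigenvectors.
The latter authors point out that the Bauer-Fike theorem alone does not match
perturbed eigenvalues one-to-one with unperturbed ones.
The former obtain the matching by the homotopy familiar from proofs of
Gershgorin's theorem.
Lemma~\ref{lemma:real} is a real-variable form of that argument, which tracks
only the sign of a determinant.
Passing to the unperturbed eigenbasis is also classical, being the first step
in the usual proof of the Bauer-Fike theorem; here we stay in that basis
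until the end.

\smallskip
\noindent {\bf Two-sided Rayleigh quotients}.
It has long been known that the quotient $\zeta^\t G\xi/\zeta^\t\xi$ is
stationary at a pair of left and right eigenvectors for a simple eigenvalue
of $G$ \citep{Ostrowski59,Parlett74}.
The work closest to ours in technique is that of \citet{HKP24}, who use this
fact to study joint eigenvalues computed from a random combination of nearly
commuting matrices.
That computation is the core of Algorithm~B, and the cancellation behind
Lemma~\ref{lemma:quotient} appears in their Section~3.
Their Lemma~4.1 and Theorem~4.2 are asymptotic, with an unspecified
second-order remainder that depends on the random combination.
A sample complexity bound needs an explicit remainder and an explicit noise
threshold, and Lemma~\ref{lemma:quotient} supplies both.

\subsection{Outline}

Section~\ref{section:warmup} proves two lemmas about nearly diagonal
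matrices.
Section~\ref{section:general} recalls the model and the algorithm, relates
them to the nearly diagonal case, and states the guarantees.
Section~\ref{section:applications} specializes the bound to discrete models.
Appendix~\ref{appendix:proofs} contains the proofs for
Section~\ref{section:general}, and Appendix~\ref{appendix:standard} proves the
two standard estimates they use.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm
of a matrix.
The singular values of $X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\dotsb$,
continued by zeros.
The coordinate vectors are $e_1,e_2,\dotsc$, and $[k]:=\{1,\dotsc,k\}$.
Weyl's inequality states that $|\sigma_i(X)-\sigma_i(Y)|\leq\|X-Y\|$ for all
$i$ and all matrices $X,Y$ of the same size \citep[Chapter~IV]{SS90}.

\section{Warm-up: nearly diagonal matrices}
\label{section:warmup}

We begin with a deterministic problem that contains all of the spectral
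analysis.

\subsection{Setting}

Let $D=\diag(\lambda_1,\dotsc,\lambda_k)$ and $E$ be real $k\times k$
matrices, and let $\gamma>0$.

\begin{condition}[Gap] \label{cond:gap}
$|\lambda_j-\lambda_l|\geq\gamma$ for all $j\neq l$, and $\|E\|\leq\gamma/4$.
\end{condition}

\subsection{Eigenvalues from sign changes}

\begin{lemma} \label{lemma:real}
Under Condition~\ref{cond:gap}, $D+E$ has $k$ distinct real eigenvalues
$\h\lambda_1,\dotsc,\h\lambda_k$, which can be numbered so that
$|\h\lambda_j-\lambda_j|<\gamma/2$ for all $j\in[k]$.
\end{lemma}
\begin{proof}
Let $z=\lambda_j\pm\gamma/2$.
Then $\sigma_k(D-zI)\geq\gamma/2>\|E\|$, so $D-zI+tE$ is invertible for all
$t\in[0,1]$.
Hence $\det(D+E-zI)$ has the same sign as $\prod_l(\lambda_l-z)$.
This product has opposite signs at the two choices of $z$, so $D+E$ has an
eigenvalue in $(\lambda_j-\gamma/2,\lambda_j+\gamma/2)$.
These $k$ intervals are disjoint.
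\end{proof}

\subsection{Diagonal entries in the perturbed eigenbasis}

The next lemma shows that the eigenvectors of $D+E$ can be used to read off
the diagonal of any other nearly diagonal matrix.

\begin{lemma} \label{lemma:quotient}
Assume Condition~\ref{cond:gap}, and let $X\in\R^{k\times k}$ satisfy
$X^{-1}(D+E)X=\diag(\h\lambda_1,\dotsc,\h\lambda_k)$.
For all $D',E'\in\R^{k\times k}$ with $D'$ diagonal, and all $j\in[k]$,
\[
\Bigl|\bigl(X^{-1}(D'+E')X\bigr)_{j,j}-D'_{j,j}\Bigr|
\leq 2\|E'\|+16\|D'\|\cdot\frac{\|E\|^2}{\gamma^2} .
\]
\end{lemma}
\begin{proof}
Let $\xi$ be the $j$-th column of $X$ and $\zeta^\t$ the $j$-th row of
$X^{-1}$, both rescaled to unit length.
Then $(X^{-1}GX)_{j,j}=\zeta^\t G\xi/\zeta^\t\xi$ for every matrix $G$, and
\[
(D-\h\lambda_jI)\xi=-E\xi , \qquad (D-\h\lambda_jI)\zeta=-E^\t\zeta .
\]
Let $\xi_\perp$ and $\zeta_\perp$ be these vectors with the $j$-th coordinate
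set to zero.
Since $|\lambda_l-\h\lambda_j|\geq\gamma/2$ for $l\neq j$, the two equations
give
\[
\|\xi_\perp\|,\ \|\zeta_\perp\|\ \leq\ s:=2\|E\|/\gamma\ \leq\ 1/2 .
\]
In particular,
$|\zeta^\t\xi|\geq|\zeta_j||\xi_j|-s^2\geq1-2s^2\geq1/2$.
The $j$-th row and column of $D'-D'_{j,j}I$ vanish, so
\[
\biggl|\frac{\zeta^\t(D'+E')\xi}{\zeta^\t\xi}-D'_{j,j}\biggr|
=\frac{|\zeta^\t E'\xi+\zeta_\perp^\t(D'-D'_{j,j}I)\xi_\perp|}{|\zeta^\t\xi|}
\leq2\bigl(\|E'\|+2\|D'\|s^2\bigr) .
\qedhere
\]
\end{proof}

\section{The guarantee for multi-view mixture models}
\label{section:general}

We now turn to the estimation problem.
The setting, both conditions, and the algorithm are those of \citet{AHK12}.

\subsection{General setting}

A hidden label $h\in[k]$, where $k\geq2$, takes the value $j$ with
probability $w_j$.
Given $h$, the views $x_1,x_2,x_3\in\R^d$ are independent.
The matrix $M_v\in\R^{d\times k}$ has $j$-th column $\E[x_v\mid h=j]$.
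The goal is to estimate the columns $\mu_1,\dotsc,\mu_k$ of $M_3$.

\begin{condition}[Non-degeneracy] \label{cond:rank}
Every $w_j$ is positive, and each of $M_1,M_2,M_3$ has rank $k$.
\end{condition}

Define the moments $P_{a,b}:=\E[x_ax_b^\t]$ for $a\neq b$, and
$P_{1,2,3}(\eta):=\E[x_1x_2^\t\dotp{\eta,x_3}]$ for $\eta\in\R^d$.
A hat denotes the corresponding average over $N$ independent samples.

\begin{condition}[Concentration] \label{cond:concentration}
The estimates $\h{P}_{1,3}$ and $\h{P}_{1,2,3}$ are independent.
There are positive numbers $N_0,C_{1,2},C_{1,3},C_{1,2,3}$ and a function
$f$, decreasing in both arguments, with the following property.
For any fixed $N\geq N_0$, $\delta\in(0,1)$, $b\in\{2,3\}$, and
$\eta\in\R^d$, each of the inequalities
\[
\|\h{P}_{1,b}-P_{1,b}\|\leq C_{1,b}\,f(N,\delta) , \qquad
\|\h{P}_{1,2,3}(\eta)-P_{1,2,3}(\eta)\|\leq C_{1,2,3}\,\|\eta\|\,f(N,\delta)
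\]
holds with probability at least $1-\delta$.
\end{condition}

Our bounds involve the quantities
\[
m:=\max_j\|\mu_j\| , \quad
\Delta:=\min_{j\neq l}\|\mu_j-\mu_l\| , \quad
\sigma:=\sigma_k(P_{1,2}) , \quad
\kappa:=\frac{\sigma_1(M_1)}{\sigma_k(M_1)} ,
\]
and $\|P_{1,2,3}\|:=\max_{\|\eta\|=1}\|P_{1,2,3}(\eta)\|$.

\subsection{Moments and empirical operators}

Let $W:=\diag(w_1,\dotsc,w_k)$ and
$D(\eta):=\diag(\dotp{\eta,\mu_1},\dotsc,\dotp{\eta,\mu_k})$.
Conditioning on $h$ gives
\begin{equation} \label{eq:moments}
P_{1,2}=M_1WM_2^\t , \qquad
P_{1,3}=M_1WM_3^\t , \qquad
P_{1,2,3}(\eta)=M_1D(\eta)WM_2^\t .
\end{equation}
Under Condition~\ref{cond:rank}, it follows that $P_{1,2}$ and $P_{1,3}$ have
rank $k$, with $\range(P_{1,2})=\range(M_1)$ and
$\range(P_{1,3}^\t)=\range(M_3)$.
Note also that $\|D(\eta)\|\leq m$ for unit vectors $\eta$.

\begin{figure}[ht]
\framebox[\textwidth]{\small\begin{minipage}{0.95\textwidth}
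\textbf{Algorithm B}
\begin{enumerate}
\item Put the top $k$ left and right singular vectors of $\h{P}_{1,2}$ in the
columns of $\h{U}_1$ and $\h{U}_2$, and the top $k$ right singular vectors of
$\h{P}_{1,3}$ in the columns of $\h{U}_3$. Define
\[
\h{S}:=\h{U}_1^\t\h{P}_{1,2}\h{U}_2 , \qquad
\h{B}(\eta):=\h{U}_1^\t\h{P}_{1,2,3}(\eta)\h{U}_2\,\h{S}^{-1} .
\]
\item Draw a uniformly random $k\times k$ orthogonal matrix $\Theta$,
independently of the data.
Call its rows $\theta_1^\t,\dotsc,\theta_k^\t$, and set
$\eta_i:=\h{U}_3\theta_i$.
\item Find a real matrix $\h{R}$ with unit columns such that
$\h{R}^{-1}\h{B}(\eta_1)\h{R}$ is diagonal, or report failure.
\item Set $\h{L}_{i,j}:=(\h{R}^{-1}\h{B}(\eta_i)\h{R})_{j,j}$ for
$i,j\in[k]$, and output the columns $\h\mu_1,\dotsc,\h\mu_k$ of
$\h{U}_3\Theta^{-1}\h{L}$.
\end{enumerate}
\end{minipage}}
\caption{The estimator of \citet{AHK12}.}
\label{fig:algorithm}
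\end{figure}

The estimator is shown in Figure~\ref{fig:algorithm}.
The following lemma connects it to Section~\ref{section:warmup}: a single
change of basis makes every operator $\h{B}(\eta)$ nearly diagonal.

\begin{lemma} \label{lemma:operator}
Assume Condition~\ref{cond:rank} and $\|\h{P}_{1,2}-P_{1,2}\|\leq\sigma/4$.
Then $\h{S}$ and $A:=\h{U}_1^\t M_1$ are invertible, and for every unit
vector $\eta$, the matrix $E(\eta):=A^{-1}\h{B}(\eta)A-D(\eta)$ satisfies
\[
\|E(\eta)\|\leq\frac{3\kappa}{\sigma}
\Bigl(\|\h{P}_{1,2,3}(\eta)-P_{1,2,3}(\eta)\|+m\|\h{P}_{1,2}-P_{1,2}\|\Bigr) .
\]
\end{lemma}

\subsection{Main result: error bound and sample complexity}

Given $N$ and $\delta$, abbreviate the confidence radii by
\[
r_{1,2}:=C_{1,2}f(N,\delta) , \qquad
r_{1,3}:=C_{1,3}f(N,\delta) , \qquad
r_{1,2,3}:=C_{1,2,3}f(N,\delta/k) .
\]
The three lemmas above yield an explicit error bound.

\begin{theorem} \label{theorem:error}
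Assume Conditions~\ref{cond:rank} and~\ref{cond:concentration}.
Let $N\geq N_0$ and $\delta\in(0,1)$, and define
\[
\rho:=\frac{3\kappa}{\sigma}\bigl(r_{1,2,3}+m\,r_{1,2}\bigr) , \qquad
\gamma:=\frac{\delta\Delta}{k^{5/2}} .
\]
Suppose $\rho\leq\gamma/4$ and $r_{1,3}\leq\sigma_k(P_{1,3})/4$.
Then with probability at least $1-4\delta$, Algorithm~B does not fail, and
for some permutation $\tau$ and all $j\in[k]$,
\begin{equation} \label{eq:error}
\|\h\mu_j-\mu_{\tau(j)}\|
\leq\sqrt{k}\,\Bigl(2\rho+16m\,\frac{\rho^2}{\gamma^2}\Bigr)
+\frac{2m\,r_{1,3}}{\sigma_k(P_{1,3})} .
\end{equation}
\end{theorem}

The main theorem of \citet{AHK12} follows by substitution.
It is the case $K=k^5\kappa^4\ln(k/\delta)$ of the next statement; this
choice is allowed because $\kappa\geq1$ and $k^2\ln(k/\delta)\geq4\ln2>1$.

\begin{theorem} \label{theorem:main}
Assume Conditions~\ref{cond:rank} and~\ref{cond:concentration}.
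Let $C:=1/40$, let $\eps,\delta\in(0,1)$, and let $K\geq k^3\kappa$.
Suppose $N\geq N_0$ and
\begin{align*}
f(N,\delta/k)&\leq C\cdot\frac{\Delta\,\sigma\,\delta}{C_{1,2,3}\,K}\cdot\eps ,
\\
f(N,\delta)&\leq C\cdot\min\biggl\{
\frac{\Delta\,\sigma^2\,\delta}{C_{1,2}\,\|P_{1,2,3}\|\,K},\
\frac{\sigma_k(P_{1,3})}{C_{1,3}}\biggr\}\cdot\eps .
\end{align*}
Then with probability at least $1-4\delta$, Algorithm~B does not fail, and
for some permutation $\tau$ and all $j\in[k]$,
\[
\|\h\mu_j-\mu_{\tau(j)}\|\leq\eps\cdot\max_{l\in[k]}\|\mu_l\| .
\]
\end{theorem}

\smallskip
\noindent {\bf On the original statement}.
The original theorem has success probability $1-5\delta$, an unspecified
constant $C$, and an unspecified upper limit on $\delta$.
The requirement $k\geq2$ is implicit there in the definition of $\Delta$.
The maximum defining $\|P_{1,2,3}\|$ is printed there over all non-zero
vectors; we take it over unit vectors, as is evidently intended, since it
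would otherwise be infinite.

\smallskip
\noindent {\bf On the role of the gap}.
The gap $\gamma$ appears in \eqref{eq:error} only in the term that is
quadratic in the sampling error.
The linear terms do not involve $\Delta$, and they depend on $\delta$ only
through $f$.
In the original bound, the linear term itself carries the factor
$1/(\delta\Delta)$.

\section{Applications}
\label{section:applications}

Because the algorithm and conditions are unchanged,
Theorem~\ref{theorem:main} can be used wherever the original theorem is.
For example, suppose each view is a coordinate vector encoding a discrete
symbol.
This covers three words of a single-topic document, and three consecutive
observations of a discrete HMM with $h$ the middle state.
With a split sample, Condition~\ref{cond:concentration} then holds with all
constants equal to one and $f(N,\delta)=(1+\sqrt{\ln(1/\delta)})/\sqrt{N}$
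\citep[Section~3.3]{AHK12}.
Also $\|P_{1,2,3}\|\leq1$ and $\sigma\leq1$, since the moments are tables of
probabilities.
Under Condition~\ref{cond:rank}, taking $K=k^3\kappa$ shows that
\[
N=O\biggl(\frac{\ln(k/\delta)}{\eps^2}
\Bigl(\frac{k^6\kappa^2}{\delta^2\Delta^2\sigma^4}
+\frac{1}{\sigma_k(P_{1,3})^2}\Bigr)\biggr)
\]
samples suffice.
The original value of $K$ gives $k^{10}\kappa^8\ln^2(k/\delta)$ in place of
$k^6\kappa^2$.

\appendix

\section{Proofs from Section~\ref{section:general}}
\label{appendix:proofs}

\subsection{Proof of Lemma~\ref{lemma:operator}}

By Weyl's inequality, $\sigma_k(\h{S})=\sigma_k(\h{P}_{1,2})\geq3\sigma/4$.
Since $\range(M_1)=\range(P_{1,2})$, Lemma~\ref{lemma:subspace} gives
$\|Az\|\geq\|M_1z\|/2$ for all $z\in\R^k$.
So $\h{S}$ and $A$ are invertible, and
\[
\|A^{-1}\|\,\|\h{S}^{-1}\|\,\|A\|
\leq\frac{2}{\sigma_k(M_1)}\cdot\frac{4}{3\sigma}\cdot\sigma_1(M_1)
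\leq\frac{3\kappa}{\sigma} .
\]
By the definitions of $\h{B}(\eta)$ and $\h{S}$,
\[
E(\eta)=\Bigl[A^{-1}\h{U}_1^\t\h{P}_{1,2,3}(\eta)
-D(\eta)A^{-1}\h{U}_1^\t\h{P}_{1,2}\Bigr]\,\h{U}_2\h{S}^{-1}A .
\]
The bracket is linear in the pair $(\h{P}_{1,2,3}(\eta),\h{P}_{1,2})$, with
the other matrices held fixed.
It vanishes at the true moments, where both terms equal $D(\eta)WM_2^\t$ by
\eqref{eq:moments}.
We may therefore replace the two empirical moments in the bracket by their
errors.
Taking norms and using $\|D(\eta)\|\leq m$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{theorem:error}}

Consider the following four events:
\begin{enumerate}
\item $\|\h{P}_{1,2}-P_{1,2}\|\leq r_{1,2}$;
\item $\|\h{P}_{1,3}-P_{1,3}\|\leq r_{1,3}$;
\item $\|\h{P}_{1,2,3}(\eta_i)-P_{1,2,3}(\eta_i)\|\leq r_{1,2,3}$ for all
$i\in[k]$;
\item $|\dotp{\theta_1,\h{U}_3^\t(\mu_j-\mu_l)}|\geq
2\delta k^{-5/2}\,\|\h{U}_3^\t(\mu_j-\mu_l)\|$ for all $j\neq l$.
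\end{enumerate}
Each fails with probability at most $\delta$.
For the first two, this is Condition~\ref{cond:concentration}.
For the third, the unit vectors $\eta_i$ are functions of
$(\h{P}_{1,3},\Theta)$, which is independent of $\h{P}_{1,2,3}$; condition on
them and apply Condition~\ref{cond:concentration} to each at level
$\delta/k$.
For the fourth, condition on $\h{U}_3$; by Lemma~\ref{lemma:sphere}, each of
the $\binom{k}{2}$ pairs fails with probability at most $2\delta/k^2$.
From now on, assume that all four events hold.

Since $\Delta\leq2m$ and $k\geq2$, we have $\gamma\leq m$.
Thus $3m\,r_{1,2}/\sigma\leq\rho\leq m/4$, and in particular
$r_{1,2}\leq\sigma/4$.
Lemma~\ref{lemma:operator} now gives
\[
A^{-1}\h{B}(\eta_i)A=D(\eta_i)+E(\eta_i) , \qquad
\|E(\eta_i)\|\leq\rho\leq\gamma/4 , \qquad i\in[k] .
\]
Next, Lemma~\ref{lemma:subspace} applied to $P_{1,3}^\t$, whose range
contains every $\mu_j$, gives
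\begin{equation} \label{eq:third-view}
\|\h{U}_3^\t(\mu_j-\mu_l)\|\geq\frac{\Delta}{2}\quad(j\neq l) , \qquad
\|\mu_j-\h{U}_3\h{U}_3^\t\mu_j\|\leq\frac{2m\,r_{1,3}}{\sigma_k(P_{1,3})} .
\end{equation}
By the first of these bounds and the fourth event, the diagonal entries of
$D(\eta_1)$ are at least $\gamma$ apart.
So $D(\eta_1)$ and $E(\eta_1)$ satisfy Condition~\ref{cond:gap}.

By Lemma~\ref{lemma:real}, $\h{B}(\eta_1)$ has $k$ distinct real eigenvalues,
so the algorithm does not fail.
Permuting the columns of $\h{R}$ only permutes the output, so we may assume
they follow the numbering in that lemma.
Apply Lemma~\ref{lemma:quotient} with $X=A^{-1}\h{R}$, $D'=D(\eta_i)$, and
$E'=E(\eta_i)$.
Here $X^{-1}(D'+E')X=\h{R}^{-1}\h{B}(\eta_i)\h{R}$ and
$D'_{j,j}=(\Theta\h{U}_3^\t\mu_j)_i$, so
\[
\bigl|\h{L}_{i,j}-(\Theta\h{U}_3^\t\mu_j)_i\bigr|
\leq2\rho+16m\rho^2/\gamma^2 , \qquad i,j\in[k] .
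\]
Since $\h{U}_3\Theta^{-1}$ preserves lengths,
\[
\|\h\mu_j-\h{U}_3\h{U}_3^\t\mu_j\|
=\|\h{L}e_j-\Theta\h{U}_3^\t\mu_j\|
\leq\sqrt{k}\,\bigl(2\rho+16m\rho^2/\gamma^2\bigr) .
\]
Adding the second bound in \eqref{eq:third-view} proves \eqref{eq:error}.
\qed

\subsection{Proof of Theorem~\ref{theorem:main}}

We first check that $m\sigma\leq\|P_{1,2,3}\|$.
Choose $j$ with $\|\mu_j\|=m$, and $u\in\range(M_1)$ with $M_1^\t u=e_j$.
By \eqref{eq:moments}, $u^\t P_{1,2,3}(\mu_j/m)=m\,u^\t P_{1,2}$.
The left side has norm at most $\|P_{1,2,3}\|\,\|u\|$.
The right side has norm at least $m\sigma\|u\|$, because
$u\in\range(P_{1,2})$.

The hypotheses therefore imply that $r_{1,2,3}$ and $m\,r_{1,2}$ are both at
most $C\eps\Delta\sigma\delta/(k^3\kappa)$.
Hence
\[
q:=\frac{\rho}{\gamma}\leq\frac{6C\eps}{\sqrt{k}}\leq\frac14
\qquad\text{and}\qquad
\frac{r_{1,3}}{\sigma_k(P_{1,3})}\leq C\eps\leq\frac14 ,
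\]
so Theorem~\ref{theorem:error} applies.
Since $\rho=q\gamma\leq qm$ and $16q^2\leq4q$, the right side of
\eqref{eq:error} is at most
$6\sqrt{k}\,qm+2C\eps m\leq38C\eps m\leq\eps m$. \qed

\section{Two standard estimates}
\label{appendix:standard}

Neither lemma in this appendix is new.
The first uses an argument common in low-rank approximation (\emph{e.g.},
\citealp{AM07}), and the second is a form of the small-ball bound on the
sphere (\emph{cf.}~\citealp[Lemma~2.2]{DG03}).

\begin{lemma}[Singular subspaces] \label{lemma:subspace}
Let $P$ have rank $k$, let $\|\h{P}-P\|\leq r$, and let the columns of
$\h{U}$ be the top $k$ left singular vectors of $\h{P}$.
Every $v\in\range(P)$ satisfies
\[
\|v-\h{U}\h{U}^\t v\|\leq\frac{2r}{\sigma_k(P)}\,\|v\| .
\]
In particular, if $r\leq\sigma_k(P)/4$, then $\|\h{U}^\t v\|\geq\|v\|/2$.
\end{lemma}
\begin{proof}
Let $Q:=I-\h{U}\h{U}^\t$.
By Weyl's inequality, $\|Q\h{P}\|=\sigma_{k+1}(\h{P})\leq r$, and so
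$\|QP\|\leq2r$.
Writing $v=Pz$ with $\|z\|\leq\|v\|/\sigma_k(P)$ proves the first claim.
The second follows from the triangle inequality.
\end{proof}

\begin{lemma}[Random directions] \label{lemma:sphere}
Let $\theta$ be uniform on the unit sphere of $\R^k$, where $k\geq2$.
For every $v\in\R^k$ and $t>0$,
$\Pr[\,|\dotp{\theta,v}|<t\|v\|\,]\leq t\sqrt{k}$.
\end{lemma}
\begin{proof}
The claim is trivial if $v=0$ or $t^2\geq1/k$, so by rotation invariance we
may assume $v=e_1$ and $t^2<1/k$.
Write $\theta=g/\|g\|$ for a standard Gaussian vector $g$, and let
$Z:=\|(g_2,\dotsc,g_k)\|$.
The event in question is $|g_1|<tZ/\sqrt{1-t^2}$.
Since $g_1$ is independent of $Z$ and has density at most $1/2$, its
probability is at most
\[
\frac{t\,\E[Z]}{\sqrt{1-t^2}}\leq t\sqrt{\frac{k-1}{1-1/k}}=t\sqrt{k} .
\qedhere
\]
\end{proof}

\end{document}
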